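# The Resolution Scale of Supercritical Wasserstein Distance Estimation for Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P,Q$ be laws on $[0,1]^d$ whose densities lie between fixed constants $0<m<1<M$, with no smoothness assumed, and suppose that $N$ independent observations are drawn from each. For $p>1$ and $d>2p$, we determine the smallest scale at which $W_p(P,Q)$ can be estimated with small relative error. It is

$$\zeta_N=N^{-1/d}(\log N)^{-1+1/d}.$$

On the cone $W_p\le t$, every estimator has worst-case error at least $c\min\{t,\zeta_N\}$ for large $N$. Conversely, for each $\varepsilon>0$ there is an estimator with error at most $\varepsilon W_p+C_\varepsilon\zeta_N$ on the whole class. The minimax risk on the cone $W_p\le t_N$ is therefore $o(t_N)$ exactly when $t_N/\zeta_N\to\infty$.

The scale $\zeta_N$ lies below the Niles-Weed–Rigollet scale $\eta_N=(N\log N)^{-1/d}$ by the factor $(\log N)^{1-2/d}$. A recent manuscript on critical-grid debiasing asserts that $\eta_N$ is the minimax rate on bounded-density cones of radius $\asymp\eta_N$. For $p>1$ and $d>2p$ that assertion is false, and $\zeta_N$ is the largest order of radius for which a statement of this form holds.

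The lower bound uses an oscillating background density, on which the transport cost passes from a weighted to an unweighted negative Sobolev energy. The upper bound approximates $W_p^p$ by a formula of bounded degree in the source density and in exponentials of the linearized flux, and then debiases these exponentials.

## 1 Problem, scales, and earlier bounds

Fix $0<m<1<M<\infty$. Let $\mathcal B$ be the set of pairs $(P,Q)$ of laws on $[0,1]^d$ with densities in $[m,M]$, and let

$$\mathcal B_t:=\{(P,Q)\in\mathcal B: W_p(P,Q)\le t\}.$$

The data are two independent i.i.d. samples of size $N$, one from each law. The minimax risk on the cone $\mathcal B_t$ is

$$R_N(t):=\inf_{\widehat W}\sup_{(P,Q)\in\mathcal B_t}\mathbb E|\widehat W-W_p(P,Q)|.$$

The estimator $0$ gives $R_N(t)\le t$. We ask for which $t$ the data can improve on this by more than a constant factor. Two scales enter:

$$\eta_N:=(N\log N)^{-1/d},\qquad \zeta_N:=\frac1{\log N}\Big(\frac{\log N}{N}\Big)^{1/d}.$$

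Without density bounds, and for $d>2p$, the plug-in error is $O(N^{-1/d})$ [5], and Niles-Weed and Rigollet [17] proved the lower bound $\eta_N$. Kato and Wang [10] extended that bound to separated pairs. Leung, Okada and Wong [14] obtained the lower bound $N^{-s/d}(\log N)^{s/d-1}$ for the cost $W_p^p$, where $s=\min\{p,2\}$; at $p=1$ this equals $\zeta_N$. All three constructions use atomic measures. For densities of smoothness zero and $p=1$, Liang [15] obtained the lower bound $N^{-1/d}\log\log N/\log N$.

These arguments use the kink of the total variation distance. When $p>1$ and the densities are bounded above and below, $W_p$ is instead comparable to a negative Sobolev norm [12, 16, 18]. For $p=2$ the square of that norm is a quadratic form and has no kink. The comparison loses a constant factor, so it does not give an estimator with small relative error either.

The manuscript [4] asserts that the scale $\eta_N$ nevertheless persists. Its Theorem 14.2 states that $R_N(A\eta_N)\asymp\eta_N$ for $p=2$, $d>4$ and $A\ge1$. Its Sections 11–13 state the same rate on several subclasses for all $p<d/2$.

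### 1.1 What is proved

There are four results.

(i) For all $p\ge1$, $d\ge1$ and large $N$, one has $R_N(t)\ge c\min\{t,\zeta_N\}$ for every $t>0$ (Theorem 2.3). The constants $m$ and $M$ may be arbitrarily close to one.

(ii) For $p>1$ and densities in $[m,M]$ on the torus, $W_p^p$ can be approximated by a sum over scales of one fixed polynomial formula. The formula depends on the relative accuracy but not on the number of scales (Theorem 4.3).

(iii) For $p>1$, $d>2p$ and each $\varepsilon>0$, one estimator has root mean squared error at most $\varepsilon W_p+C_\varepsilon\zeta_N$ throughout $\mathcal B$ (Theorem 5.2).

(iv) In the same range, $R_N(t_N)=o(t_N)$ if and only if $t_N/\zeta_N\to\infty$. In particular $R_N(A\eta_N)=o(\eta_N)$ for every fixed $A$ (Section 6).

The exact order of $R_N(t)$ for $t\gg\zeta_N$ is not determined here, and no computational claim is made.

Moment-matching priors and polynomial debiasing go back to [13, 3]; see also [9]. The averaging over shifted bands in Section 3 is a form of the shifting technique of [8]. Replacing the nonlinearities of an iteration by polynomials, as in Section 4, is familiar from the analysis of message passing [1].

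Constants $c,C$ may depend on $d,p,m,M$. Further dependence is indicated. A *dyadic* number is an integer power of two, and $p'=p/(p-1)$.

## 2 Oscillating backgrounds and the lower bound

### 2.1 Radial cells

Put $\delta:=\frac12\min\{1-m,M-1\}$ and define

$$\Gamma(y):=y+\frac{\delta}{2\pi}\sin 2\pi y,\qquad H(z):=\delta\Big(\frac14-\Big|z-\frac34\Big|\Big)_+,\qquad D(y,v):=\Gamma^{-1}(\Gamma(y)+v)-y.$$

The function $D$ is $1$-periodic in $y$ and Lipschitz in $v$, and

$$|D(y,v)|\le 2|v|,\qquad |D(y,v)-v|\le\delta/\pi. \tag{2.1}$$

For $h^{-1}\in\mathbb N$ and $|s|\le1$, consider the probability densities on $[0,1]$

$$g_h(z):=\Gamma'(z/h),\qquad f_{h,s}(z):=g_h(z)+sH'(z).$$

Both take values in $[m,M]$. Their distribution functions are $h\Gamma(z/h)$ and $h\Gamma(z/h)+sH(z)$. Hence the increasing map from $f_{h,s}$ to $g_h$ is

$$\tau(z)=z+hD\big(z/h,\,sH(z)/h\big).$$

It is the identity on $[0,1/2]$ and maps $[1/2,1]$ onto itself. Set

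$$\Phi_h(s):=\int_{1/2}^1|\tau(z)^{1/d}-z^{1/d}|^p f_{h,s}(z)\,dz.$$

By (2.1),

$$0\le\Phi_h(s)\le C|s|^p. \tag{2.2}$$

Divide $[0,1]^d$ into $k^d$ equal cubes. Let $B_i$ be their inscribed open balls, with centers $x_i$ and radius $\ell=1/(2k)$. The total volume $v_d$ of these balls depends only on $d$. On $B_i$ put $z(x)=(|x-x_i|/\ell)^d$; this variable is uniform on $[0,1]$ when $x$ is uniform on $B_i$.

For $\mathbf s\in[-1,1]^{k^d}$, let $P_{\mathbf s}$ have density $f_{h,s_i}(z(x))$ on $B_i$, and let $Q$ have density $g_h(z(x))$ there. Outside the balls both densities equal one. Then $(P_{\mathbf s},Q)\in\mathcal B$.

**Lemma 2.1 (Exact additivity over balls).** *For every $p\ge1$,*

$$W_p(P_{\mathbf s},Q)^p=v_d\,\ell^p\,k^{-d}\sum_i\Phi_h(s_i).$$

*Proof.* Applying $\tau$ along the rays of each ball gives a coupling with this cost.

For the converse, take continuous Kantorovich potentials $(\phi_i,\psi_i)$ on $[0,\ell]$ for the two radial laws in $B_i$ and the cost $|r-r'|^p$. The increasing coupling is optimal, and its support contains $(\ell,\ell)$. We may therefore normalize the potentials so that $\phi_i(\ell)=\psi_i(\ell)=0$. Feasibility then gives $\phi_i(r),\psi_i(r)\le(\ell-r)^p$.

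Extend the potentials radially in each ball and by zero elsewhere. For two points of the same ball, the dual constraint follows from $|x-y|\ge|r-r'|$. For any other pair, $|x-y|$ is at least the sum of the distances from $x$ and $y$ to the complement of $\bigcup_iB_i$. The constraint then follows from $a^p+b^p\le(a+b)^p$. The dual value of the extended pair is the displayed cost. □

### 2.2 The crossover profile

**Lemma 2.2 (The limiting cost is not a polynomial).** *For each $\sigma\in\mathbb R$, the limit*

$$\Psi(\sigma):=\lim_{h\to0}h^{-p}\Phi_h(\sin h\sigma)$$

*exists. The function $\Psi$ is continuous, satisfies $0\le\Psi(\sigma)\le C|\sigma|^p$, and is not a polynomial.*

*Proof.* Take $s=\sin h\sigma$. Uniformly for $z\in[1/2,1]$,

$$\frac{\tau(z)^{1/d}-z^{1/d}}h=\frac{z^{1/d-1}}d\,D\big(z/h,\sigma H(z)\big)+o(1),\qquad f_{h,s}(z)=\Gamma'(z/h)+o(1).$$

Averaging over the periodic variable gives

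$$\Psi(\sigma)=\int_{1/2}^1\Big(\frac{z^{1/d-1}}d\Big)^p\psi(\sigma H(z))\,dz,\qquad \psi(v):=\int_0^1|D(y,v)|^p\,\Gamma'(y)\,dy.$$

Continuity and the growth bound follow.

As $v\to0$, we have $D(y,v)/v\to1/\Gamma'(y)$. As $|v|\to\infty$, (2.1) gives $D(y,v)/v\to1$. By dominated convergence there is $I>0$ such that

$$\lim_{\sigma\to0}\frac{\Psi(\sigma)}{|\sigma|^p}=I\int_0^1\Gamma'(y)^{1-p}\,dy,\qquad \lim_{|\sigma|\to\infty}\frac{\Psi(\sigma)}{|\sigma|^p}=I. \tag{2.3}$$

If $\Psi$ were a polynomial, its degree and its order of vanishing at zero would both be $p$. It would thus be a nonzero multiple of $\sigma^p$. For $p=1$ this contradicts $\Psi\ge0$. For $p>1$ it contradicts (2.3), because the strict Jensen inequality gives $\int_0^1(\Gamma')^{1-p}>1$. □

### 2.3 Moment matching

**Theorem 2.3 (Lower bound on every cone).** *Let $p\ge1$ and $d\ge1$. There are $c>0$ and $N_0$ such that*

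$$R_N(t)\ge c\min\{t,\zeta_N\}\qquad(N\ge N_0,\ t>0).$$

*The bound holds with $Q$ equal to one known law, depending on $N$ and $t$.*

*Proof.* By Lemma 2.2, the Fourier transform of the tempered distribution $\Psi$ is not supported at the origin. Hence there is a Schwartz function $\chi$ whose Fourier transform vanishes on some interval $[-\omega_0,\omega_0]$ and for which $\int\Psi\chi\ne0$. Taking the real or imaginary part, we may assume that $\chi$ is real. Since $\int\chi=0$, we may scale it so that its positive and negative parts $\chi_+,\chi_-$ are probability densities.

Choose

$$k=\lceil(N/\log N)^{1/d}\rceil,\qquad h^{-1}=\lceil C_0\max\{\log N,\ell/t\}\rceil,$$

where $C_0\ge8/\omega_0$ is a large constant. Then $\ell h\asymp\min\{t,\zeta_N\}$. Define two priors by $s_i=\sin h\sigma_i$, with the $\sigma_i$ independent and distributed according to $\chi_+$ or $\chi_-$, respectively. All $o(1)$ terms below are uniform in $t$.

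The function $\sin^n(h\sigma)$ has frequencies in $[-nh,nh]$. The two laws of $s_i$ therefore have the same moments of every order $n\le8\log N$. The likelihood of the sample factors over the balls, and the factor for $B_i$ is a polynomial in $s_i$ of degree at most the number of observations in $B_i$. So the two mixture densities agree whenever each ball contains at most $8\log N$ observations.

Each count is binomial with mean at most $\log N$, whatever $\mathbf s$ is. A Chernoff bound and a union bound show that the exceptional event has probability $o(1)$. The two mixtures are thus at total variation distance $o(1)$.

By (2.2), the variables $h^{-p}\Phi_h(s_i)$ have bounded second moments, and their means tend to $\int\Psi\chi_\pm$. Lemma 2.1 and Chebyshev's inequality give

$$\frac{W_p(P_{\mathbf s},Q)}{\ell h}\longrightarrow w_\pm:=\Big(v_d\int\Psi\chi_\pm\Big)^{1/p}$$

in probability under the respective priors. Here $w_+\ne w_-$.

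Condition each prior on the event that this ratio is within $|w_+-w_-|/4$ of its limit. The mixtures remain at distance $o(1)$. Since $\ell h\le t/C_0$, both conditioned priors are supported in $\mathcal B_t$ once $C_0$ is large. The values of $W_p$ on the two supports are separated by $\ell h|w_+-w_-|/2$. Thresholding an estimator at the midpoint gives a test between the mixtures, and therefore

$$R_N(t)\ge\frac{1-o(1)}8\,|w_+-w_-|\,\ell h.\qquad\square$$

*Remark 2.4 (Role of the oscillation).* For $p=2$, the limits in (2.3) are the weighted and unweighted $H^{-1}$ energies of the same perturbation. Section 16 of [4] uses the difference between these two energies to rule out one estimator. Here both occur along a single affine family, and the passage between them obstructs every estimator. When $p$ is not an even integer, a flat background would suffice.

## 3 Reduction to single-band transport programs

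From now on $p>1$. In Sections 3 and 4 we work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with probability densities $f,g$ taking values in $[m,M]$. Write

$$W:=W_p(f,g),\qquad u:=\nabla\Delta^{-1}(f-g)=\mathcal K*(f-g),\qquad \mathsf R:=\nabla\Delta^{-1}\operatorname{div}.$$

The field $u$ is the linearized flux. Its kernel satisfies $|\mathcal K(x)|\le C|x|^{1-d}$, so $\|u\|_\infty\le C_*$ for a constant $C_*\ge1$. The projection $\mathsf R$ is self-adjoint, fixes gradients, and preserves divergence.

We use three standard facts.

**(F1)** For $1<q<\infty$, one has $\|\mathsf Rv\|_q\le C_d\max\{q,(q-1)^{-1}\}\|v\|_q$. This is the Mikhlin–Hörmander theorem, transferred to the torus [6].

**(F2)** Let $\phi$ be smooth and periodic, and let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla\phi|$. For a cube $K\subset\mathbb R^d$ and $y\in K$,

$$|\phi(y)-\operatorname{avg}_K\phi|\le C\operatorname{diam}(K)\,\mathcal M(y),\qquad \|\mathcal M\|_{p'}\le C\|\nabla\phi\|_{p'};$$

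see [7, 6]. In particular $|\phi(x)-\phi(y)|\le C|x-y|(\mathcal M(x)+\mathcal M(y))$.

**(F3)** If $g'$ is a probability density and $g'-g=\operatorname{div}v$, then $W_p(g',g)\le p\,m^{-1/p'}\|v\|_p$. This follows from the Benamou–Brenier bound along the path $(1-s)g'+sg\ge sm$; see [12, 18].

### 3.1 Moves and their fluxes

Fix an integer $k\ge1$. For each $j\in\mathbb Z$, partition the shell $\{2^j\le|z|_\infty<2^{j+1}\}$ into cubes $K$ of side $2^{j-k}$, assigning boundaries arbitrarily. Write

$$j(K)=j,\qquad c_K:=\operatorname{avg}_{z\in K}|z|^p\ge2^{pj(K)}.$$

A *plan* is a finite family $w=(w_K)$ of nonnegative functions with $\sum_Kw_K\le f$. It displaces the mass $w_K(x)\,dx$ by a uniform random vector in $K$ and leaves the remaining mass in place. Its cost and flux are

$$\operatorname{cost}(w):=\sum_Kc_K\int w_K,\qquad Jw:=\sum_KJ_Kw_K,$$

where

$$J_Kw_K(x):=\operatorname{avg}_{z\in K}\ z\int_0^1w_K(x-sz)\,ds.$$

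For smooth $\phi$,

$$\int\nabla\phi\cdot Jw=\sum_K\int w_K(x)\big(\operatorname{avg}_{x+K}\phi-\phi(x)\big)\,dx. \tag{3.1}$$

Thus the plan carries $f$ to the density $f-\operatorname{div}Jw$.

**Lemma 3.1 (Flux bound).** *For any finite family with $0\le w_K\le M$ and any $1<q<\infty$,*

$$\|Jw\|_q^q\le C_{q,k}\sum_K2^{qj(K)}\int w_K.$$

*Proof.* Put $y_j=\sum_{j(K)=j}|J_Kw_K|$. Then $y_j\le C_k2^j$ and $\int y_j\le C2^j\sum_{j(K)=j}\int w_K$. Now integrate the inequality

$$\Big(\sum_jy_j\Big)^q\le q\sum_jy_j\Big(\sum_{i\le j}y_i\Big)^{q-1}\le C_{q,k}\sum_j2^{(q-1)j}y_j.\qquad\square$$

Let $(X,X+Z)$ be an optimal coupling of $f$ and $g$, with $|Z|_\infty\le1/2$ and $\mathbb E|Z|^p=W^p$.

**Lemma 3.2 (Rounding an optimal coupling).** *Given a finite family of the cubes $K$, let $w_K$ be the density of the measure $\mathbb P(X\in\cdot,\ Z\in K)$. Let $E$ be the event that $Z$ lies in none of these cubes. Then*

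$$\operatorname{cost}(w)^{1/p}\le(1+\sqrt d\,2^{-k})W,\qquad \|\mathsf R(u-Jw)\|_p\le C2^{-k}W+C\big(\mathbb E|Z|^p\mathbf 1_E\big)^{1/p},$$

*with $C$ independent of $k$. In particular $\|u\|_p\le CW$.*

*Proof.* On $\{Z\in K\}$ we have $\operatorname{diam}K\le\sqrt d\,2^{-k}|Z|$. This gives the cost bound.

Since $\int\nabla\phi\cdot u=\mathbb E[\phi(X+Z)-\phi(X)]$, identity (3.1) yields

$$\int\nabla\phi\cdot(u-Jw)=\sum_K\mathbb E\big[(\phi(X+Z)-\operatorname{avg}_{X+K}\phi)\mathbf 1_{Z\in K}\big]+\mathbb E\big[(\phi(X+Z)-\phi(X))\mathbf 1_E\big].$$

Both $X$ and $X+Z$ have density at most $M$. By (F2) and Hölder's inequality, the right side is bounded in absolute value by

$$C\big(2^{-k}W+(\mathbb E|Z|^p\mathbf 1_E)^{1/p}\big)\|\nabla\phi\|_{p'}.$$

Take $\nabla\phi=\mathsf R\xi$ for smooth $\xi$ with $\|\xi\|_{p'}\le1$, and use (F1) and duality. The last assertion is the case of the empty family. □

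### 3.2 Separation of heights

Displacements of many different lengths may contribute to $W$. The next lemma allows well-separated lengths to be treated independently. Put $\theta:=(p-1)/2$.

**Lemma 3.3 (Separated heights).** *Let $G\ge1$, and let $0<a_b\le a_b'$ be finitely many numbers with $a_{b+1}\ge2^Ga_b'$. For vector fields $v_b$,*

$$\Big|\Big\|\sum_bv_b\Big\|_p-\Big(\sum_b\|v_b\|_p^p\Big)^{1/p}\Big|\le C2^{-cG}\|S\|_p,$$

*where*

$$S^p:=\sum_b\big(a_b^\theta|v_b|^{p-\theta}+(a_b')^{-\theta}|v_b|^{p+\theta}\big).$$

*Proof.* Fix a point at which $0<S<\infty$. The definition of $S$ gives

$$|v_b|\le S\min\big\{(S/a_b)^{\theta/(p-\theta)},\ (a_b'/S)^{\theta/(p+\theta)}\big\}.$$

The open intervals $(2^{-G/2}a_b,2^{G/2}a_b')$ are disjoint, so at most one contains $S$. Summing two geometric series shows that the remaining indices contribute at most $C2^{-cG}S$ to $\sum_b|v_b|$. Hence $|\sum_bv_b|$ and $(\sum_b|v_b|^p)^{1/p}$ differ by at most $C2^{-cG}S$. Take $L^p$ norms. □

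### 3.3 Band programs

Fix $\Lambda\ge1$ and integers $L>G\ge3$. Choose a continuous $\kappa:\mathbb R^d\to[0,1]$ that equals one on $\{1\le|y|\le2^{L-G}\}$ and vanishes outside $\{1/2\le|y|\le2^{L-G+1}\}$.

For dyadic $a$, put $a'=2^{L-G}a$ and $u_a=u\,\kappa(u/a)$. An *$a$-plan* is a plan that uses only cubes with $a\le2^{j(K)}<a'$. Define

$$V_a:=\min_{w\text{ an }a\text{-plan}}\Big\{\operatorname{cost}(w)+\Lambda^p\|\mathsf R(u_a-Jw)\|_p^p\Big\}.$$

The minimum is attained, by convexity and weak compactness. For dyadic $t\le1$, let $\mathcal A(t)$ be the set of dyadic numbers in $[t,C_*]$.

**Proposition 3.4 (Band decomposition).** *For every $\varepsilon>0$ there are $\Lambda,k,G,L$ and $C_\varepsilon$ such that, for all $f,g$ as above and all dyadic $t\le1$,*

$$V:=\frac1L\sum_{a\in\mathcal A(t)}V_a\qquad\text{satisfies}\qquad|V^{1/p}-W|\le\varepsilon W+C_\varepsilon t.$$

*Proof.* Split $\mathcal A(t)$ into $L$ classes $\mathcal A_\sigma$ according to $\log_2a$ modulo $L$, and put $V^\sigma=\sum_{a\in\mathcal A_\sigma}V_a$. Write

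$$\langle x^\sigma\rangle:=\Big(\frac1L\sum_\sigma|x^\sigma|^p\Big)^{1/p},\qquad \varrho:=(G/L)^{1/p}W+2^Lt.$$

Say that $\sigma$ *misses* a number if that number lies in no interval $[a,a')$ with $a\in\mathcal A_\sigma$. Every number in $[2^Lt,C_*]$ is missed by exactly $G$ classes.

Within one class the intervals $[a/2,2a']$ are disjoint. Therefore $r^\sigma:=u-\sum_{a\in\mathcal A_\sigma}u_a$ satisfies $|r^\sigma|\le|u|$, and it vanishes unless $\sigma$ misses $|u|$. Since $\|u\|_p\le CW$,

$$\big\langle\|r^\sigma\|_p\big\rangle\le C\varrho. \tag{3.2}$$

Given $a$-plans $w_a$ for $a\in\mathcal A_\sigma$, put $v_a=\mathsf R(u_a-Jw_a)$. Applying (F1) and Lemma 3.1 with $q=p\pm\theta$ gives

$$a^\theta\|v_a\|_{p-\theta}^{p-\theta}+(a')^{-\theta}\|v_a\|_{p+\theta}^{p+\theta}\le C_k\Big(\int_{a/2\le|u|\le2a'}|u|^p+\operatorname{cost}(w_a)\Big).$$

Lemma 3.3 then yields

$$\Big|\Big\|\sum_av_a\Big\|_p-\Big(\sum_a\|v_a\|_p^p\Big)^{1/p}\Big|\le C_k2^{-cG}\Big(W^p+\sum_a\operatorname{cost}(w_a)\Big)^{1/p}. \tag{3.3}$$

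*Upper bound for $V$.* Apply Lemma 3.2 to all cubes belonging to bands of the class $\sigma$. The resulting plan $w$ splits into $a$-plans $w_a$, and

$$\sum_av_a=\mathsf R(u-Jw)-\mathsf Rr^\sigma.$$

The event $E$ occurs only if $\sigma$ misses $|Z|_\infty$. Hence $\langle(\mathbb E|Z|^p\mathbf 1_E)^{1/p}\rangle\le C\varrho$. Together with (3.2) and (3.3), this gives

$$V^{1/p}\le W+C\Lambda2^{-k}W+C_k\Lambda2^{-cG}W+C\Lambda\varrho. \tag{3.4}$$

*Lower bound for $V$.* Fix $\sigma$ and let the $w_a$ be minimizers. Comparison with the zero plans gives $V^\sigma\le C\Lambda^pW^p$.

The union of the $w_a$ need not be a plan, because different bands may use the same mass. To correct this, put $s_a=\sum_Kw_{a,K}$ and

$$w_a^\circ:=w_a\prod_{b\in\mathcal A_\sigma,\ b>a}(1-s_b/f).$$

The union $w^\circ$ of these families is a plan, since its components sum to $f\big(1-\prod_a(1-s_a/f)\big)\le f$. Its cost is at most $V^\sigma$.

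The mass removed from band $a$ is at most

$$\sum_{b>a}\int s_b\le\sum_{b>a}b^{-p}\operatorname{cost}(w_b).$$

By Lemma 3.1, the removed family $w^{\mathrm{rem}}$ therefore satisfies

$$\|Jw^{\mathrm{rem}}\|_p^p\le C_k\sum_a\sum_{b>a}(a'/b)^p\operatorname{cost}(w_b)\le C_k2^{-pG}V^\sigma.$$

The plan $w^\circ$ carries $f$ to a density $g'$ with

$$g'-g=\operatorname{div}(u-Jw^\circ)=\operatorname{div}\Big(\sum_av_a+r^\sigma+Jw^{\mathrm{rem}}\Big).$$

Use the triangle inequality for $W_p$, then (F3), (3.3), and $\sum_a\|v_a\|_p^p\le\Lambda^{-p}V^\sigma$. After averaging over $\sigma$ we obtain

$$W\le(1+C/\Lambda)V^{1/p}+C_k\Lambda2^{-cG}W+C\varrho. \tag{3.5}$$

In (3.4) and (3.5), choose $\Lambda$, then $k$, then $G$, and then $L$ sufficiently large. □

## 4 Bounded-degree approximation of a band

Fix $\Lambda,k,G,L$. Constants in this section may depend on them.

An *instance* is a triple $(f,g,a)$ with $f,g$ as above and $a$ dyadic. For each instance put

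$$U:=u/a,\qquad U_0:=U\kappa(U),\qquad \mu:=\int\min\{1,|U|\}^{p+1}.$$

The cubes in band $a$ are the dilates $aK$ of the finitely many cubes $K$ in band $1$. The operators $\widetilde J_K:=a^{-1}J_{aK}$ and their adjoints are bounded on every $L^q$, $1\le q\le\infty$, uniformly in $a$ and $q$.

Let $\mathbf c=(c_K)$, so that every coordinate of $\mathbf c$ is at least one. Let $\Sigma=\{\omega:\omega_K\ge0,\ \sum_K\omega_K\le1\}$. Writing a plan as $w=f\omega$ gives

$$V_a=a^p\min_{\omega:\mathbb T\to\Sigma}\mathcal E(\omega),$$

where

$$\mathcal E(\omega):=\int f\,\mathbf c\cdot\omega+\Lambda^p\int|v(\omega)|^p,\qquad v(\omega):=\mathsf R\big(U_0-\widetilde J(f\omega)\big).$$

### 4.1 Polynomial fields

A *field* assigns a real function on $\mathbb T$ to each instance. A real function $\beta$ on $\mathbb R^d$ is *band-limited* if $\beta(y)=\int e^{i\nu\cdot y}\pi(d\nu)$ for a compactly supported finite complex measure $\pi$.

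The *leaves* are the field $f$ and the fields $\beta(U)$ with $\beta$ band-limited. A *monomial* is built from leaves by finitely many pointwise products and applications of scalar components of $\mathsf R$, $\widetilde J_K$ and $\widetilde J_K^*$. A *polynomial field* is a finite linear combination of monomials. Its formula is the same in every instance.

For a field $F$, let $[F]_q$ be the least constant in $[0,\infty]$ such that $\|F\|_q\le[F]_q\,\mu^{1/q}$ in every instance. Call $F$ *approximable* if, for every $1<q<\infty$,

$$[F]_q<\infty\qquad\text{and}\qquad\inf_{\Xi\text{ polynomial}}[F-\Xi]_q=0.$$

A vector $F$ of approximable fields is *tame* if $[F]_q\le Cq$ for all $q\ge2$. A uniformly bounded approximable field has $\sup_{q\ge2}[F]_q<\infty$. By (F1), its image under a component of $\mathsf R$ is tame.

**Lemma 4.1 (Closure rules).**

(i) *Approximable fields are closed under linear combinations, products, multiplication by $f$, and the components of $\mathsf R,\widetilde J_K,\widetilde J_K^*$. A product of two approximable fields is also a limit of polynomial fields in $[\cdot]_1$.*

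(ii) *The components of $U_0$ are approximable.*

(iii) *If $F$ is tame and $\Theta$ is continuous with $|\Theta(y)|\le C|y|$, then $\Theta(F)$ is approximable.*

*Proof.* Part (i) follows from the $L^q$ bounds on the operators and from Hölder's inequality $[FF']_q\le[F]_{2q}[F']_{2q}$, valid for $q\ge1$.

For (ii), choose an integer $n\ge(p+1)/2$ and put

$$B(y):=\big(1-\operatorname{avg}_{|\nu|\le1}\cos(\nu\cdot y)\big)^n.$$

This function is band-limited, positive away from zero, and at most $C\min\{1,|y|\}^{p+1}$. The quotient $y_i\kappa(y)/B(y)$ is continuous with compact support. Convolution with a Fejér kernel approximates it uniformly, within any $\varepsilon$, by a band-limited function $\beta$. Then $B\beta$ is band-limited and $[U_{0,i}-(B\beta)(U)]_q\le C\varepsilon$. Finiteness of $[U_0]_q$ is immediate from the support of $\kappa$.

For (iii), fix $q$. Clearly $[\Theta(F)]_q<\infty$. Cutting $\Theta$ off near the origin changes it by at most $C\min\{|y|,\varepsilon\}$, and for $1<r<q$,

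$$\big[\min\{|F|,\varepsilon\}\big]_q^q\le\varepsilon^{q-r}[F]_r^r.$$

We may therefore assume that $\Theta$ vanishes near the origin.

By tameness, for sufficiently small $b=b(q)>0$,

$$\int|F|^{2q}e^{bq|F|}\le\mu\sum_{n\ge0}\frac{(bq)^n}{n!}\big(C(2q+n)\big)^{2q+n}\le C_q\mu. \tag{4.1}$$

The functions $\Pi(y)e^{-b|y|}$, with $\Pi$ a polynomial, are dense in $C_0$. Indeed, suppose a finite signed measure $\pi$ annihilates them. The Fourier transform of $e^{-b|y|}\pi$ is analytic in a tube around real space and vanishes to infinite order at zero. Hence $\pi=0$.

Apply this density statement to $\Theta(y)|y|^{-2}e^{-b|y|}$. It gives a polynomial $\Pi$ with

$$\big|\Theta(y)-|y|^2\Pi(y)\big|\le\varepsilon|y|^2e^{b|y|}.$$

The field $|F|^2\Pi(F)$ is approximable by (i). By (4.1), it lies within $C_q\varepsilon$ of $\Theta(F)$ in $[\cdot]_q$. □

### 4.2 A bounded number of gradient steps

**Proposition 4.2 (Polynomial value of a band).** *For every $\varepsilon>0$ there is a polynomial field $\Xi$ such that, in every instance,*

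$$\Big|\min\mathcal E-\int\Xi\Big|\le\varepsilon\mu.$$

*Proof.* We first smooth the penalty. For $\lambda\ge1$ put

$$\vartheta(v):=\int_0^{|v|}\min\{ps^{p-1},\lambda s,\lambda\}\,ds.$$

This function is convex. Its gradient is bounded, Lipschitz, and zero at the origin. As $\lambda\to\infty$, the function $\vartheta$ increases to $|v|^p$ locally uniformly. Consequently

$$0\le|v|^p-\vartheta(v)\le o(1)\big(|v|^{p-\theta}+|v|^{p+\theta}\big) \tag{4.2}$$

uniformly in $v$.

Let $\mathcal E_\vartheta$ be $\mathcal E$ with $|v|^p$ replaced by $\vartheta(v)$, and let $\omega^*$ minimize it. Comparison with $\omega=0$ gives

$$\int f|\omega^*|^2\le\int f\,\mathbf c\cdot\omega^*\le\mathcal E(0)\le C\mu.$$

Since $0\le\omega_K^*\le1$, it follows that $\|v(\omega^*)\|_q^q\le C\mu$ for $q=p\pm\theta$, with $C$ independent of $\lambda$. By (4.2), we can fix $\lambda$ so that

$$0\le\min\mathcal E-\min\mathcal E_\vartheta\le\varepsilon\mu/3.$$

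In the Hilbert space $L^2(f\,dx)$, the gradient of $\mathcal E_\vartheta$ is

$$\mathbf c-\Lambda^p\widetilde J^*\mathsf R\,\nabla\vartheta(v(\omega)).$$

It is Lipschitz with a constant $1/\tau$ independent of the instance. Starting from $\omega_0=0$, run projected gradient descent:

$$y_n=\omega_n+\tau\Lambda^p\widetilde J^*\mathsf R\,\nabla\vartheta(v(\omega_n)),\qquad \omega_{n+1}=\operatorname{proj}_\Sigma(y_n-\tau\mathbf c).$$

The projection acts pointwise. The standard bound [2, Theorem 3.1], whose proof applies in any Hilbert space, gives

$$0\le\mathcal E_\vartheta(\omega_n)-\min\mathcal E_\vartheta\le\frac{\int f|\omega^*|^2}{2\tau n}\le\frac{C\mu}{\tau n}.$$

Fix $n\ge1$, independent of the instance, for which this is at most $\varepsilon\mu/3$.

Since $c_K\ge1$, the map $y\mapsto\operatorname{proj}_\Sigma(y-\tau\mathbf c)$ vanishes for $|y|\le\tau$. It is also bounded and continuous. Its coordinates and their square roots are therefore admissible in Lemma 4.1(iii). So are $\sqrt\vartheta$ and the coordinates of $\nabla\vartheta$.

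We now show by induction that every iterate is approximable. Suppose $\omega_j$ is approximable. Then $U_0-\widetilde J(f\omega_j)$ is bounded and approximable, so $v(\omega_j)$ is tame. Thus $\nabla\vartheta(v(\omega_j))$ is bounded and approximable, so $y_j$ is tame. Hence the coordinates of $\omega_{j+1}$ and their square roots are approximable.

The integrand of $\mathcal E_\vartheta(\omega_n)$ is consequently a finite sum of products of two approximable fields. By Lemma 4.1(i), a polynomial field approximates it within $\varepsilon/3$ in $[\cdot]_1$. □

**Theorem 4.3 (Polynomial representation of the transport cost).** *Let $p>1$ and $\varepsilon>0$. There are a polynomial field $\Xi$ and a constant $C_\varepsilon$ with the following property. For all probability densities $f,g:\mathbb T\to[m,M]$ and all dyadic $t\le1$, the quantity*

$$T:=\sum_{a\in\mathcal A(t)}a^p\int\Xi(f,g,a)$$

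*satisfies $|T_+^{1/p}-W_p(f,g)|\le\varepsilon W_p(f,g)+C_\varepsilon t$.*

*Proof.* Take the parameters of Proposition 3.4 for accuracy $\varepsilon/2$. Writing $\mu_a$ for the value of $\mu$ at scale $a$, we have

$$\sum_aa^p\mu_a=\int\sum_aa^p\min\{1,|u|/a\}^{p+1}\le C\int|u|^p\le CW^p.$$

Apply Proposition 4.2 with sufficiently small accuracy, and divide the resulting field by $L$. This gives $|T-V|\le(\varepsilon W/2)^p$. Finally, $|T_+^{1/p}-V^{1/p}|\le|T-V|^{1/p}$. □

## 5 Poisson debiasing at the resolution scale

### 5.1 Exponentials of the flux

Let $f_0,g_0:\mathbb T\to[m,M]$ be probability densities. Put $h=\zeta_N$, let $\rho$ be the uniform density on the ball of radius $h$ about the origin, and set $f=f_0*\rho$ and $g=g_0*\rho$. Then

$$u=\mathcal K_h*(f_0-g_0),\qquad \mathcal K_h:=\mathcal K*\rho,\qquad|\mathcal K_h(x)|\le C\max\{|x|,h\}^{1-d}.$$

Fix an integer $D\ge1$, and put $n=N/(2D)$ and $q=4D$. Let $\lambda$ be the measure on $\mathbb T\times\{+,-\}$ with density $f_0$ on the first copy and $g_0$ on the second. Let $\mathcal N$ be a Poisson process with intensity $n\lambda$. For $\gamma\in(0,1)$ define

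$$\ell:=\Big(\frac{\gamma\log N}N\Big)^{1/d},\qquad\Omega:=N\ell^{d-1}=\frac{\gamma^{1-1/d}}{\zeta_N},\qquad B:=\Omega\ell=N\ell^d=\gamma\log N.$$

Because the densities are bounded, the mass within distance $\ell$ of $x$ contributes only $O(\ell)$ to $u(x)$. A polynomial of degree about $B$ can therefore resolve this contribution to accuracy $\ell/B=1/\Omega$. The next lemma distributes that degree over dyadic zones.

**Lemma 5.1 (Debiased exponentials).** *Let $d\ge3$ and $N\ge N_0(\gamma,D)$. For each $\xi\in\mathbb R^d$ with $|\xi|\le\Omega$, there is a random function $E_\xi$ on $\mathbb T$, computed from $\mathcal N$, such that for all $x\in\mathbb T$ and $\varphi\in L^2(\mathbb T)$,*

$$|\mathbb EE_\xi(x)-e^{i\xi\cdot u(x)}|\le\frac{(|\xi|/\Omega)^p}{\log N}, \tag{5.1}$$

$$\big(\mathbb E|E_\xi(x)|^q\big)^{1/q}\le N^{C_D\gamma}, \tag{5.2}$$

$$\operatorname{Var}\int\varphi E_\xi\le|\xi|^2N^{-1+C_D\gamma}\|\varphi\|_2^2. \tag{5.3}$$

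*The constant $C_D$ does not depend on $\gamma$.*

*Proof.* Fix $x$ and put $\alpha(y,\pm)=\pm i\,\xi\cdot\mathcal K_h(x-y)$. Then $\int\alpha\,d\lambda=i\xi\cdot u(x)$.

Let $I=\lceil\log_2(\ell/h)\rceil=O(\log\log N)$. Divide the space into zones:

- zone $0$, where $|x-y|>\ell$;
- zone $j$, for $1\le j<I$, where $2^{-j}\ell<|x-y|\le2^{1-j}\ell$;
- zone $I$, where $|x-y|\le2^{1-I}\ell$.

Let $b_j$ be the integral of $\alpha$ against $\lambda$ over zone $j$. It is purely imaginary. The kernel bound gives

$$|\alpha|/n\le C_D2^{j(d-1)}\ \text{ on zone }j\ge0,\qquad|b_j|\le C_1B\,2^{-j}|\xi|/\Omega\ \text{ for }j\ge1. \tag{5.4}$$

Choose $r_j=\lceil C_2B/j^3\rceil$, with $C_2\ge2eC_1\sup_{j\ge1}j^32^{-j}$. Let $e_{j,r}$ be the $r$th elementary symmetric polynomial in the numbers $\alpha(y)/n$, where $y$ runs over the points of $\mathcal N$ in zone $j$. Define

$$E_\xi(x):=\prod_{y\in\mathcal N\cap\text{zone }0}\Big(1+\frac{\alpha(y)}n\Big)\ \prod_{j=1}^I\ \sum_{0\le r<r_j}e_{j,r}.$$

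*Mean.* The zones are independent. The first product has mean $e^{b_0}$, and $\mathbb Ee_{j,r}=b_j^r/r!$. Since $b_j$ is imaginary, the $j$th truncated series differs from the unimodular number $e^{b_j}$ by at most

$$\frac{|b_j|^{r_j}}{r_j!}\le\Big(\frac{e|b_j|}{r_j}\Big)^{r_j}\le\Big(\frac{|\xi|}{2\Omega}\Big)^{r_j}.$$

For large $N$, every $r_j$ is at least $\sqrt{\log N}\ge p$. The total bias is thus at most $2I\,2^{-\sqrt{\log N}}(|\xi|/\Omega)^p$. This proves (5.1).

*Moments.* Let $\mathcal N_j$ be the number of points in zone $j$. By (5.4),

$$\sum_{r<r_j}|e_{j,r}|\le2^{j(d-1)r_j}(1+C_D)^{\mathcal N_j}.$$

Moreover $\sum_jjr_j\le C(B+I^2)\le CB$ for large $N$. Hence $|E_\xi(x)|$ is bounded by

$$Y(x):=e^{CB}(1+C_D)^{\sum_{j\ge1}\mathcal N_j}\prod_{y\in\mathcal N\cap\text{zone }0}\Big|1+\frac{\alpha(y)}n\Big|.$$

The count $\sum_{j\ge1}\mathcal N_j$ is Poisson with mean at most $CB$. On zone $0$, the quantity $\alpha/n$ is bounded and imaginary, so $|1+\alpha/n|^q-1\le C_D|\alpha/n|^2$. Since $d\ge3$,

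$$n\int_{\text{zone }0}|\alpha/n|^2\,d\lambda\le C_D\frac{\Omega^2\ell^{2-d}}N=C_DB.$$

The exponential formula for Poisson products now gives $\mathbb EY(x)^q\le e^{C_DB}$. This proves (5.2).

*Variance.* We use the Poisson Poincaré inequality [11, Theorem 18.7]:

$$\operatorname{Var}F(\mathcal N)\le n\int\mathbb E|F(\mathcal N+\delta_y)-F(\mathcal N)|^2\,\lambda(dy).$$

Adding a point $y$ in zone $0$ changes $E_\xi(x)$ by $(\alpha(y)/n)E_\xi(x)$. Adding it in zone $j\ge1$ gives the same expression with $r_j$ lowered by one. In both cases the change is at most $|\alpha(y)|Y(x)/n$ in modulus. Minkowski's inequality therefore yields

$$\operatorname{Var}\int\varphi E_\xi\le\frac{2M|\xi|^2e^{C_DB}}n\,\big\||\mathcal K_h|*|\varphi|\big\|_2^2.$$

Young's inequality and $\|\mathcal K_h\|_1\le C$ give (5.3), after enlarging $C_D$ and $N_0$. □

### 5.2 The estimator

**Theorem 5.2 (Relative accuracy down to $\zeta_N$).** *Let $p>1$ and $d>2p$. For every $\varepsilon>0$ there are $C_\varepsilon<\infty$ and estimators $\widehat W_N$ such that, for all $N\ge2$ and $(P,Q)\in\mathcal B$,*

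$$\big(\mathbb E|\widehat W_N-W_p(P,Q)|^2\big)^{1/2}\le\varepsilon W_p(P,Q)+C_\varepsilon\zeta_N.$$

*Proof.* It suffices to treat $\varepsilon<1$ and large $N$.

*Passage to the torus.* Send each observation $x$ to $(\pm x_1/2,\dots,\pm x_d/2)\in\mathbb T$, with independent uniform signs. The resulting densities $f_0,g_0$ take values in $[m,M]$, and $W_p(f_0,g_0)=W_p(P,Q)/2$. One inequality follows by using common signs in a coupling. The other follows because the folding map back to the cube is $2$-Lipschitz.

Define $f,g$ by smoothing as in Section 5.1. This changes the distance by at most $2\zeta_N$.

*Choice of parameters.* Take $\Xi$ from Theorem 4.3. Let $D$ bound the number of leaves, counted with multiplicity, in each of its monomials. Let $\nu_0\ge1$ bound the frequencies of its band-limited functions. These objects depend on $\varepsilon$ but not on $N$ or $t$.

The parameter $\gamma$ will be fixed last. Let $t$ be the dyadic number in $[\nu_0/\Omega,2\nu_0/\Omega)$. Then $t\le C_{\varepsilon,\gamma}\zeta_N$ and $|\mathcal A(t)|\le C\log N$.

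Suppose for the moment that $D$ independent copies of $\mathcal N$ are available.

*Estimation of leaves.* Fix $a\in\mathcal A(t)$. Estimate a leaf $\beta(u/a)=\int e^{i\nu\cdot u/a}\pi(d\nu)$ by $\operatorname{Re}\int E_{\nu/a}\,\pi(d\nu)$. Lemma 5.1 applies because $|\nu/a|/\Omega\le t/a\le1$.

Estimate the leaf $f$ by $n^{-1}\sum_{(y,+)\in\mathcal N}\rho(\cdot-y)$. This estimator is unbiased. Its pointwise $L^q(\mathbb P)$ norm is at most $C_D(\log N)^{d-1}$, since $Nh^d=(\log N)^{1-d}$. Its integral against $\varphi$ has variance at most $M\|\varphi\|_2^2/n$.

Thus every leaf $Z$ of $\Xi$ has an estimator $\widehat Z$ with

$$\|\mathbb E\widehat Z-Z\|_\infty\le\frac{C_\varepsilon(t/a)^p}{\log N},\qquad\mathbb E\|\widehat Z\|_q^2\le C_\varepsilon N^{C_D\gamma}, \tag{5.5}$$

$$\operatorname{Var}\int\varphi\widehat Z\le C_\varepsilon a^{-2}N^{-1+C_D\gamma}\|\varphi\|_2^2. \tag{5.6}$$

*Estimation of monomials.* The integral of a monomial is a known multilinear form $\mathcal L(Z_1,\dots,Z_r)$ in its $r\le D$ leaves. Recall that $q=4D$. Hölder's inequality and the boundedness of the operators give, for each $j$,

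$$|\mathcal L(Z_1,\dots,Z_r)|\le C_\varepsilon\|Z_j\|_2\prod_{i\ne j}\|Z_i\|_q. \tag{5.7}$$

All intermediate exponents in this estimate lie in $[4/3,q]$.

Evaluate $\mathcal L$ at the estimators $\widehat Z_j$, using a different copy of $\mathcal N$ for each leaf. By independence, the mean of the result is $\mathcal L(\mathbb E\widehat Z_1,\dots,\mathbb E\widehat Z_r)$. The true leaves are bounded, so (5.5) and (5.7) bound the bias by $C_\varepsilon(t/a)^p/\log N$.

The centered error telescopes into the terms

$$\mathcal L\big(\widehat Z_1,\dots,\widehat Z_{j-1},\ \widehat Z_j-\mathbb E\widehat Z_j,\ \mathbb E\widehat Z_{j+1},\dots,\mathbb E\widehat Z_r\big)=\int\varphi_j\,(\widehat Z_j-\mathbb E\widehat Z_j).$$

Here $\varphi_j$ is independent of $\widehat Z_j$. By (5.5) and (5.7), it satisfies $\mathbb E\|\varphi_j\|_2^2\le C_\varepsilon N^{C_D\gamma}$. Conditioning on $\varphi_j$ and using (5.6) bounds the standard deviation of the estimated monomial by $C_\varepsilon a^{-1}N^{-1/2+C_D\gamma}$.

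*Summation over scales.* Summing over the monomials and over $a\in\mathcal A(t)$ gives an estimator $\widehat T$ of the quantity $T$ in Theorem 4.3, with

$$\big(\mathbb E|\widehat T-T|^2\big)^{1/2}\le C_\varepsilon\sum_{a\in\mathcal A(t)}\Big(\frac{t^p}{\log N}+a^{p-1}N^{-1/2+C_D\gamma}\Big)\le C_\varepsilon\big(t^p+N^{-1/2+C_D\gamma}\big).$$

Since $d>2p$, we can fix $\gamma$ so that $C_D\gamma<1/2-p/d$. The last bound is then at most $C_\varepsilon\zeta_N^p$.

Let $\widehat W_N$ be $2\widehat T_+^{1/p}$, clipped to $[0,\sqrt d]$. The inequality $|\widehat T_+^{1/p}-T_+^{1/p}|\le|\widehat T-T|^{1/p}$, Jensen's inequality, and Theorem 4.3 give the asserted risk bound.

*Fixed sample size.* The $D$ Poisson processes require a Poisson number of observations from each law, with mean $N/2$. If either number exceeds $N$, output zero. This event has probability at most $2e^{-cN}$, so its contribution is absorbed in $C_\varepsilon\zeta_N$. Averaging over the auxiliary randomness does not increase the risk. □

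## 6 The resolution law and the critical cone

**Theorem 6.1 (Sharp resolution law).** *Let $p>1$, $d>2p$, and $0<m<1<M<\infty$. For every positive sequence $t_N$,*

$$\frac{R_N(t_N)}{t_N}\to0\qquad\Longleftrightarrow\qquad\frac{t_N}{\zeta_N}\to\infty.$$

*If $t_N=O(\zeta_N)$, then $R_N(t_N)\asymp t_N$. Both statements also hold for the root mean squared minimax risk.*

*Proof.* For every $\varepsilon>0$ and all large $N$, Theorems 2.3 and 5.2, together with the zero estimator, place both risks between

$$c\min\{t_N,\zeta_N\}\qquad\text{and}\qquad\min\{t_N,\ \varepsilon t_N+C_\varepsilon\zeta_N\}.$$

The assertions follow. □

Taking $t=\zeta_N$ in Theorem 2.3 also shows that, for $\varepsilon<c$, the additive term in Theorem 5.2 cannot be replaced by $o(\zeta_N)$.

**Corollary 6.2 (The critical cone is easier than its radius).** *Under the assumptions of Theorem 6.1, for every fixed $A>0$,*

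$$\zeta_N\lesssim R_N(A\eta_N)=o(\eta_N).$$

*Consequently the sharpness assertion in Theorem 14.2 of [4] is false. For $p>1$, so are the lower bounds in its Corollaries 11.3, 12.3, 12.5, 12.6, 13.11 and 13.12.*

*Proof.* We have $\eta_N/\zeta_N=(\log N)^{1-2/d}\to\infty$, so Theorems 2.3 and 6.1 apply. Each class in the listed statements has densities between fixed positive constants and distance $O(\eta_N)$. It is therefore contained in a cone $\mathcal B_{A\eta_N}$. □

*Remark 6.3 (Where the total-variation reduction fails).* The listed lower bounds rest on the split-cell identity of [4, Proposition 11.2], which equates $W_p^p$ with $h^p\,\mathrm{TV}$ for densities that are constant on touching slabs of width $h$. Let $Q$ be uniform, and let $P$ have density alternately $1+\alpha$ and $1-\alpha$ on such slabs, with $0<\alpha<1$. The increasing rearrangement gives

$$W_p(P,Q)^p=\frac{(\alpha h)^p}{p+1},\qquad h^p\,\mathrm{TV}(P,Q)=\frac{\alpha h^p}2.$$

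These differ for every $p>1$: moving all the mass a short distance is cheaper than moving the excess across a whole slab. Corollary 6.2 does not concern the atomic classes of [4] or its conjecture for unrestricted laws.

**Problem 6.4 (Wider cones).** *For $p>1$ and $d>2p$, determine the order of $R_N(t_N)$ when $t_N/\zeta_N\to\infty$. In particular, decide whether $R_N(\eta_N)\asymp\zeta_N$.*
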